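# HOW LONG MUST A CAUSAL REGIME LAST?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate time series may alternate among $K$ hidden regimes, each with its own temporal causal graph of maximum lag $L$. Methods such as CASTOR assume that every regime lasts at least $\zeta$ steps, without determining how large $\zeta$ must be. We find the critical duration up to an additive $O(L+1)$. For nonlinear structural equations with standard Gaussian noise, it is $(L+1)\log_2K$. The functions need only be continuous, causal orders may conflict across regimes, and the switching law is otherwise arbitrary. For general positive transition densities, it is $2K(L+1)$. Above these thresholds, the number of regimes, their mechanisms and the switching law are identifiable, and one trajectory suffices to estimate the mechanisms consistently. Below them, two models with no causal graph in common can generate the same process.

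## 1 INTRODUCTION

Causal discovery from non-stationary time series must recover the regimes together with their graphs. Rahmani and Frossard (2025a) formulate this task for recurring regimes with unknown boundaries, nonlinear instantaneous and lagged effects, and a minimum duration $\zeta$. Their method, CASTOR, treats $\zeta$ as a hyperparameter. Their identifiability argument compares limiting scores for a fixed competing partition, and $\zeta$ plays no role in it.

When visits have bounded length, however, no single visit reveals its graph, and in general its boundaries cannot be located exactly. We determine when the regimes can be learned nonetheless:

| Mechanisms | Not identifiable if | Identifiable if |
|---|---|---|
| Additive standard Gaussian noise | $\zeta\le(L+1)\lfloor\log_2K\rfloor$ | $\zeta\ge\zeta_G:=(L+1)(\lceil\log_2K\rceil+1)$ |
| General | $\zeta\le(L+1)(2K-2)$ | $\zeta\ge\zeta_N:=(L+1)(2K-1)+3L$ |

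For five regimes and one lag, eight steps suffice in CASTOR's model, in any dimension. Our contributions are:

- We establish the logarithmic threshold for CASTOR's model. The key step shows that densities of continuous Gaussian structural equation models (SEMs) can cancel only where their equations agree, even when their causal orders differ.
- We establish the linear threshold for general lagged mechanisms. Gaussian noise therefore shortens the required duration exponentially.
- We show that $2L$ further steps identify the entire switching law and the posterior of the regime indices.
- We give a score that recovers $K$ and the mechanisms from one non-stationary trajectory.

**Related works.** Balsells-Rodas et al. (2024, 2026) identify switching models whose Gaussian transitions have analytic means and covariances. Hulsman et al. (2026) allow instantaneous effects and exponential-family noise. They require almost everywhere analytic maps and a finite polynomial reparametrisation that separates regimes at almost every past value. These results need no minimum duration, and Theorem 3 shows that one is unavoidable for merely smooth mechanisms. FANTOM (Rahmani and Frossard, 2025b) treats non-Gaussian and heteroscedastic noise under a softmax prior in time.

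Alexandrovich et al. (2016) handle arbitrary distinct emissions, without lags and under full-rank Markov switching. Khaleghi and Ryabko (2013) handle dependent recurring regimes whose segments grow linearly with the sample. For independent observations in known groups, the sharp group size is $2K-1$ (Teicher, 1963; Vandermeulen and Scott, 2019). Our general lower bound adapts their moment matching.

We also use a theorem of Ax (1971) in the form given by Kirby (2010), the halving argument for witness sets (Kushilevitz et al., 1996), and the exchange of loops in a Markov path (Diaconis and Freedman, 1980). Differencing under a minimum segment length appears, for second moments, in Hao et al. (2023).

## 2 FRAMEWORK

**Notation.** Let $\mathcal X=\mathbb R^d$, $L\ge0$ and $K\ge2$. The *state* at time $t$ is $s_t=(x_{t-L+1},\dots,x_t)\in\mathcal X^L$. Juxtaposition denotes concatenation.

**Definition 1 (Mechanism).** A *mechanism* is a jointly continuous, strictly positive conditional density $a(y\mid s)$, with $y\in\mathcal X$ and $s\in\mathcal X^L$, whose Markov chain has a stationary law.

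For a word $w=w_1\cdots w_n$ of mechanisms, $P_w(y\mid s)$ is the density of the path $y\in\mathcal X^n$ when we start at $s$ and use $w_t$ at step $t$. We write $P_a$ when every letter is $a$.

**SEMs.** A mechanism $a$ is *Gaussian* if it arises from CASTOR's equations
$$x_t^i=g_i^a\big(\mathbf{Pa}^i_{\mathcal G^a}(<t),\mathbf{Pa}^i_{\mathcal G^a}(t)\big)+\epsilon_t^i,\qquad \epsilon_t^i\overset{\text{iid}}\sim\mathcal N(0,1).\tag{1}$$
Here $\mathcal G^a$ is a directed acyclic graph, $g_i^a$ is continuous, and the parents are the arguments on which $g_i^a$ actually depends. Thus $a(y\mid s)=(2\pi)^{-d/2}\exp(-\frac12\|y-g^a(s,y)\|^2)$.

**Definition 2 (Persistence).** A sequence $z$ of mechanisms has a *switch* at $t$ if $z_t\ne z_{t+1}$. It is *$\zeta$-persistent* if any two switches are at least $\zeta$ apart.

**Definition 3 (Switching model and representation).** Let $(x_t,z_t)_{t\in\mathbb Z}$ be stationary, with $z$ $\zeta$-persistent and taking finitely many values. The values of positive probability form its *regime set* $A$. The pair is a *switching model* if $x_t$ has density $z_t(\cdot\mid s_{t-1})$ given the past of $x$ and all of $z$. More generally, $z$ is a *representation* of $x$ if, for every $n$,
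$$p(x_{1:n}=y\mid x_{\le0})=\sum_{w}\mathbb P(z_{1:n}=w\mid x_{\le0})\,P_w(y\mid s_0).\tag{2}$$

Every switching model satisfies (2). The process $z$ need not be Markov or ergodic. Representations also arise as limits of deterministic partitions and of partitions fitted to data.

## 3 A SCORE FOR SHORT REGIMES

### 3.1 Why short regimes are difficult

A partition with a positive density of boundaries can adapt to the noise. Comparing limiting likelihoods for fixed partitions therefore does not establish consistency. We keep the search over persistent partitions and their mechanisms, and ask that they reproduce the statistics of short windows.

### 3.2 The score

Choose continuous, compactly supported functions $f_j:\mathcal X^{2n_j+1}\to[-1,1]$, $j\ge1$, with $L<n_j\le L+j$. For each $n>L$, those with $n_j=n$ should be uniformly dense among all such functions. For a candidate sequence $\hat z$ of length $T$, set
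$$r_{j,t}(\hat z)=f_j(x_{t-n_j:t+n_j})-\int f_j(x_{t-n_j:t},y)\,P_{\hat z_{t+1:t+n_j}}(y\mid s_t)\,dy,$$
$$\mathcal S_T(\hat z)=\sum_{j\ge1}2^{-j}\Big|\frac1T\sum_{n_j<t\le T-n_j}r_{j,t}(\hat z)\Big|+T^{-1/3}\,\#\{\text{mechanisms in }\hat z\}.\tag{3}$$
Given a class $\mathcal P$ of mechanisms, the estimator minimizes (3), to within $1/T$, over $\zeta$-persistent sequences in $\mathcal P$. It receives no bound on $K$.

## 4 IDENTIFIABILITY RESULTS

**Theorem 1 (Gaussian SEMs).** Let $z,z'$ be representations of the same process, with regime sets $A,A'$ each consisting of at most $K$ Gaussian mechanisms.

(a) If $\zeta\ge\zeta_G$, then $A=A'$. The number of regimes, the functions $g^a$ and the graphs $\mathcal G^a$ are identified.

(b) If $\zeta\ge\zeta_G+2L$, then $z$ and $z'$ have the same law. For switching models, the joint laws of $(x,z)$ and $(x,z')$ also agree, and hence so do the posteriors of the regime indices.

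**Theorem 2 (General mechanisms).** For arbitrary mechanisms, $A=A'$ whenever $\zeta\ge\zeta_N$. The conclusions of Theorem 1(b) hold whenever $\zeta\ge\zeta_N+2L$.

Thus any result that identifies a graph from one such mechanism extends to hidden recurring regimes. The next theorem shows that both thresholds are sharp up to $O(L+1)$.

**Theorem 3 (Lower bounds).** In each case below, there are two switching models, with at most $K$ regimes each, that have the same law of $x$ and no graph in common. Within each model, all graphs are distinct.

(a) $\zeta\le(L+1)\lfloor\log_2K\rfloor$, with Gaussian mechanisms, smooth bounded $g^a$, and $d=\lfloor\log_2K\rfloor+3$.

(b) $\zeta\le(L+1)(2K-2)$, with general mechanisms and $d=2K+2$.

Our last result drops stationarity of the partition.

**Assumption 1 (One trajectory).** The data follow a deterministic $\zeta$-persistent sequence of $K$ mechanisms, each with positive lower asymptotic frequency. These lie in a class $\mathcal P$ that is compact under locally uniform convergence. The empirical distributions of $x_1,\dots,x_T$ are almost surely tight.

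Tightness holds, for example, in (1) with bounded functions.

**Theorem 4 (Consistency).** Under Assumption 1, suppose that $\zeta\ge\zeta_N$, or that $\mathcal P$ is Gaussian and $\zeta\ge\zeta_G$. Almost surely, the estimator eventually uses exactly $K$ mechanisms, and they converge to the true ones up to permutation. If the graph is locally constant on $\mathcal P$, all $K$ graphs are eventually exact.

The proofs construct functions of the regime sequence that vanish away from switches and whose expectations are determined by the observations. On each side of a switch, persistence provides a stretch governed by a single mechanism, so the boundaries never need to be located. Appendices A and B develop the tools, and Appendices C–F prove the four theorems.

## 5 CONCLUSION

A minimum duration identifies recurring causal regimes. It must be logarithmic in their number under (1), and linear in general. An additive gap of order $L+1$ remains. Convergence rates, efficient minimization of (3), and switching driven by the observations are not addressed here.

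## A LOCAL CANCELLATION OF GAUSSIAN SEM DENSITIES

Call a map $g$ from an open box in $\mathbb R^n$ to $\mathbb R^n$ *triangular* if, in some order of the coordinates, each $g_k$ depends only on coordinates before $k$.

**Proposition 1.** Let $g^1,\dots,g^m$ be continuous triangular maps on an open box $B$, each with its own order, and let $Q_u=\frac12\|x-g^u(x)\|^2$. Suppose that $\sum_uc_ue^{-Q_u}=0$ on $B$ for real constants $c_u$, and that no nonempty proper subsum vanishes at any point of $B$. Then $g^1=\dots=g^m$ on $B$.

### A.1 The transcendence inequality

Write $\operatorname{td}(Y/F)$ for transcendence degree over $F$, and $\operatorname{ld}(Y/C)$ for the dimension of the rational span of $Y$ modulo $C$.

Kirby (2010, Theorems 1.1 and 1.2) proves that exponential-algebraic closure is a pregeometry, and that for closed $C$ and finite $Y$,
$$\operatorname{td}(Y,e^Y/C)-\operatorname{ld}(Y/C)\ge\dim(Y/C).$$
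This result is unconditional. In $\mathbb R$, the closure of a finite set is a field closed under $\exp$. It is countable, since it consists of coordinates of isolated solutions of countably many systems.

Let $C$ be the closure of $\{c_1,\dots,c_m\}$. Call a finite set $X$ *generic* if it is independent over $C$ in this pregeometry. A generic set is algebraically independent, and all but countably many reals extend it to a larger generic set.

Apply Kirby's inequality to $X\cup Y$. Adjoining $e^X$ to $C(X,Y,e^Y)$ raises the transcendence degree by at most $\operatorname{ld}(X\cup Y/C)-\operatorname{ld}(Y/C)$. Hence, for generic $X$,
$$\operatorname{td}(Y,e^Y/C(X))\ge\operatorname{ld}(Y/C).\tag{4}$$

### A.2 Proof of Proposition 1

We use induction on $n$, the case $n=0$ being trivial. Let $i$ be the last coordinate in the order of $g^1$, so that $g^1$ does not depend on $x_i$. Put $H_u=Q_1-Q_u$, so that $\sum_u c_ue^{H_u}=0$.

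A *generic grid* is a product $\Pi=X_1\times\dots\times X_n\subset B$ of disjoint sets whose union $X$ is generic. Let $H(\Pi)$ be the set of all values $H_u(p)$, $p\in\Pi$, and put $\lambda(\Pi)=\operatorname{ld}(H(\Pi)/C)$.

**Step 1: every generic grid satisfies**
$$\lambda(\Pi)\le m\operatorname{td}(H(\Pi)/C(X)).\tag{5}$$

Visit the grid points in turn. Let $V$ be the rational span of $C$ and the values already seen. Suppose that the next point $p$ adds $k\le m$ dimensions. If $k=0$, its exponentials are algebraic over $C$ and the earlier exponentials.

If $k\ge1$, choose $y_1,\dots,y_k$ such that $H_u(p)=v_u+\sum_ln_{ul}y_l$ with $v_u\in V$ and integers $n_{ul}$. The relation at $p$ is a Laurent polynomial equation in $e^{y_1},\dots,e^{y_k}$ over $C(e^V)$. Since $H_1=0$, at least two exponent vectors occur. Each coefficient is therefore a proper subsum divided by a monomial, and is nonzero. So the transcendence degree of the exponentials rises by at most $k-1$.

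At least $\lambda/m$ points have $k\ge1$, which gives $\operatorname{td}(e^{H(\Pi)}/C)\le\lambda-\lambda/m$. Combining this with (4) proves (5).

**Step 2: no $H_u$ depends on $x_i$.**

For $J\subset\{1,\dots,n\}$, a *$J$-grid of side $N$* is a generic grid with $N$ values in each coordinate of $J$ and one value in every other coordinate. Let $t_J(f,N)$ be the maximum of $\operatorname{td}(f(\Pi)/C(X))$ over these grids. Call $J$ *large for $f$* if $t_J(f,N)$ is not $o(N^{|J|})$.

Suppose that some $H_u$ depends on $x_i$. By continuity, it is nonconstant on a segment in direction $i$ whose other coordinates are generic. Its image on this segment is uncountable. We can therefore successively choose $N$ generic values of $x_i$ whose images are rationally independent modulo $C$. Values of $H$ are polynomials in $X$ and the values of the $g_k^v$. By (5), $\{i\}$ is thus large for some $g_k^v$.

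Choose a maximal set $J\ni i$ that is large for some component of some map, say $g^u$. Let $j$ be the last coordinate in the order of $g^u$ such that $J$ is large for $g_j^u$. Then $j\notin J$, since otherwise $g_j^u$ would take at most $N^{|J|-1}$ values on a $J$-grid of side $N$.

For some $\eta>0$ and arbitrarily large $N$, there is a $J$-grid $\Pi_0$ of side $N$, with coordinate set $X^0$, such that
$$\operatorname{td}(g_j^u(\Pi_0)/C(X^0))\ge\eta N^{|J|}.$$
Enlarge its $j$th coordinate set to $M$ values $\xi_1,\dots,\xi_M$, obtaining a generic grid $\Pi$. We fix $M$ first and then take $N$ large.

*Upper bound.* Cover $\Pi$ by $\lceil N/M\rceil^{|J|}$ many $(J\cup\{j\})$-grids of side $M$. By maximality of $J$,
$$\operatorname{td}(H(\Pi)/C(X))\le\varepsilon_MMN^{|J|},\qquad\text{where }\varepsilon_M\to0\text{ as }M\to\infty.\tag{6}$$

*Lower bound.* Let $F$ be generated over $C(X)$ by the values on $\Pi$ of $g^1$ and of all $g_k^u$ with $k$ after $j$. The map $g^1$ takes at most $MN^{|J|-1}$ values, because $i\in J$. Each of these $g_k^u$ contributes transcendence degree $o(N^{|J|})$ on each of the $M$ slices. Hence $\operatorname{td}(F/C(X^0))=o(N^{|J|})$.

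Consequently, there are $R\ge\eta N^{|J|}/2$ points $p_1,\dots,p_R\in\Pi_0$ whose values $g_j^u(p_r)$ are algebraically independent over $F$. Choose a derivation $\partial:\mathbb R\to\mathbb R^R$ that vanishes on $F$ and sends these values to the standard basis vectors $\mathbf e_r$.

Write $(p,\xi)$ for $p$ with its $j$th coordinate replaced by $\xi$. On $\Pi$, the derivation kills $Q_1$ and the terms of $Q_u$ after $j$. The terms before $j$ do not depend on $\xi$. Therefore
$$\partial\big[H_u(p_r,\xi_l)-H_u(p_r,\xi_1)\big]=(\xi_l-\xi_1)\mathbf e_r.$$
For $l\ge2$ these vectors are rationally independent, and $\partial$ kills $C$. Thus $\lambda(\Pi)\ge(M-1)\eta N^{|J|}/2$. For large $M$, this contradicts (5) and (6).

**Step 3: removing coordinate $i$.**

By Step 2, each $Q_u$ is quadratic in $x_i$, with the same quadratic and linear coefficients as $Q_1$. Let $k$ be the last coordinate in the order of $g^u$, and suppose $k\ne i$. Taking the difference of $Q_u$ at two values of $x_k$ shows that $g_k^u$ is polynomial in $x_i$. Subtract $\frac12(x_k-g_k^u)^2$ and repeat until $i$ is reached. The remaining components do not depend on $x_i$. So all components of $g^u$ are polynomial in $x_i$.

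Now $\sum_{k\ne i}(x_k-g_k^u)^2$ is a sum of squares of real polynomials in $x_i$, and has degree at most one. Each of these polynomials is therefore constant. Thus $g^u$ does not depend on $x_i$, and comparing linear coefficients gives $g_i^u=g_i^1$. Cancel the common factor $e^{-(x_i-g_i^1)^2/2}$ and apply the induction hypothesis. ∎

## B FROM SWITCH DETECTORS TO IDENTIFIABILITY

Let $\mathcal W_n$ consist of the $\zeta$-persistent words of length $n$ whose letters all lie in $A$ or all lie in $A'$. Call $\phi:\mathcal W_n\to\mathbb R$ *visible* if, for every state $s$ and all real coefficients $\nu$,
$$\sum_w\nu(w)P_w(\cdot\mid s)\equiv0\quad\Longrightarrow\quad\sum_w\nu(w)\phi(w)=0.\tag{7}$$
A visible function has the same expectation under $z$ and $z'$. Indeed, take $\nu$ to be the difference of their conditional laws given $x_{\le0}$. The premise holds almost surely by (2) and continuity.

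Visible functions form a vector space. It contains the constants, by integration. If $\phi_1,\phi_2$ are visible, then so is $w'w''\mapsto\phi_1(w')\phi_2(w'')$: fix the first part of the path and apply (7) to the second part, then apply it to the first.

For $e=(a,b)$ with $a\ne b$, let $I_e(t)$ indicate a switch from $a$ to $b$ at time $t$. A *detector* for $e$ is a function
$$D_e(\theta)=\sum_{\tau=0}^{2L}c_e(\tau)I_e(\theta+\tau),\qquad\sum_\tau c_e(\tau)\ne0.$$
By stationarity, we may translate time when checking visibility.

**Lemma 1.** Fix a class of mechanisms, and consider regime sets of size at most $K$ in it.

(a) Suppose that, for all such $A,A'$, every pair in $A$ has a visible detector. Then two representations of one process have the same regime set.

(b) Suppose further that, when $A=A'$, there are detectors whose products $\prod_{i=1}^kD_{e_i}(\theta_i)$ are visible whenever all $\theta_{i+1}-\theta_i\ge\zeta_0$. If $\zeta_0>2L$ and $\zeta\ge\zeta_0+2L$, then the conclusions of Theorem 1(b) hold.

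*Proof.* (a) By stationarity, $\mathbb ED_e(\theta)=\mathbb EI_e(0)\sum_\tau c_e(\tau)$. So all switch rates agree.

It remains to treat regimes that never switch. For $a\in A\cup A'$, let $\Gamma_a$ be the event that, for every window length, the forward empirical distributions of $x$ converge to those of the stationary $a$-chain. By positivity, that chain is ergodic and $\Gamma_a$ has $P_a$-probability one from every state. Equation (2) gives $\mathbb P(\Gamma_a)\ge\mathbb P(z\equiv a)$.

Suppose that $\mathbb P(\Gamma_a)>0$. This event is shift invariant, so it is almost surely determined by $x_{\le0}$. Conditioning on it therefore preserves stationarity and (2), and makes $x$ the stationary $a$-chain. The constant sequence $a$ is then another representation. Equality of switch rates forces $z$ to be constant on $\Gamma_a$.

The densities $P_u(\cdot\mid s)$ are linearly independent on long paths (Lemma 5, whose proof does not use this lemma). So (2) forces that constant to be $a$. Hence $\mathbb P(z\equiv a)=\mathbb P(\Gamma_a)$, and likewise for $z'$. A mechanism belongs to $A$ exactly when it has a positive switch rate or $\mathbb P(z\equiv a)>0$. Thus $A=A'$.

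(b) Fix $e_1,\dots,e_k$. For $t_1<\dots<t_k$, let $f(t)$ be the difference between the two expectations of $\prod_iI_{e_i}(t_i)$. Set $f=0$ elsewhere. For every $\theta\in\mathbb Z^k$,
$$\sum_\tau f(\theta+\tau)\prod_ic_{e_i}(\tau_i)=0.$$
If all gaps of $\theta$ are at least $\zeta_0$, this follows from visibility. Otherwise, each $\theta+\tau$ has a gap below $\zeta$, so every term is zero.

The function $f$ depends only on the gaps $t_{i+1}-t_i$. Let $\Phi(X_1,\dots,X_{k-1})$ be its formal generating series in these gaps. With $X_0=X_k=1$, the equation reads
$$\Phi\cdot\prod_{i=1}^k\sum_\tau c_{e_i}(\tau)(X_i/X_{i-1})^\tau=0.$$
The second factor is a Laurent polynomial that is nonzero at $(1,\dots,1)$. Formal power series have no zero divisors, so $\Phi=0$.

All joint moments of the switch indicators therefore agree. These indicators determine every nonconstant sequence, and part (a) identified the probabilities of the constant sequences. So $z$ and $z'$ have the same law.

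Finally, for two switching models, let $\delta(z)$ be the total variation distance between their conditional laws of $s_0$ given the regime sequence. Advancing $L$ steps applies the same positive kernel to both laws. This strictly decreases $\delta$ wherever $\delta>0$, whereas stationarity preserves $\mathbb E\delta$. Hence $\delta=0$ almost surely, and the joint laws agree. For $L=0$ this step is immediate. ∎

## C PROOF OF THEOREM 1

Proposition 1 with $m=2$ shows that a Gaussian mechanism determines $g^a$, and hence its graph. It remains to verify the hypotheses of Lemma 1. Put $S=A\cup A'$ and $h=L+1$.

### C.1 Queries

Call $\xi\in\mathcal X^{h}$ *regular* if it has a neighbourhood on which any two of the functions $g^a$, $a\in S$, agree everywhere or nowhere. Regular points are dense, so distinct mechanisms differ at some regular point. The values $g^a(\xi)$ at a regular point partition $S$ into classes. A *query* is the indicator of one such class.

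**Lemma 2.** (i) If $f_1,\dots,f_k$ are queries, $t_1\ge h$, and $t_{l+1}-t_l\ge h$, then $w\mapsto\prod_lf_l(w_{t_l})$ is visible.

(ii) Every function on an $m$-element subset of $S$ is a linear combination of products of at most $\lfloor\log_2m\rfloor$ queries.

*Proof.* (i) Consider a relation as in (7). For fixed $s$,
$$P_w(y\mid s)=(2\pi)^{-nd/2}e^{-\|y-G^w(y)\|^2/2},$$
where $G^w$ stacks the maps $g^{w_t}$ and is triangular on $\mathbb R^{nd}$.

The windows of length $h$ ending at the $t_l$ are disjoint. Choose a box of paths on which each of these windows lies in the neighbourhood belonging to its query. Shrink the box until every subsum of the relation vanishes everywhere or nowhere on it.

Partition the support of $\nu$ into minimal vanishing subsums. By Proposition 1, the maps $G^w$ within each part agree on the box. The coefficients in that part therefore sum to zero, and the product of queries is constant on it. This proves (7).

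(ii) Otherwise, some nonzero vector is orthogonal to all such products. Choose a regular point that splits its support, and keep a smallest nonempty part. After at most $\lfloor\log_2m\rfloor$ repetitions, one element remains. The corresponding product is not orthogonal to the vector, a contradiction. ∎

### C.2 Detectors

Fix $e=(a,b)$. Choose a regular point at which $g^a\ne g^b$, and let $f,f'$ be the queries for the classes of $a$ and $b$. Each class has at most $|S|-1$ members. Put $q=\lfloor\log_2(|S|-1)\rfloor$.

By Lemma 2(ii), the indicator of $a$ within its class is a polynomial of degree at most $q$ in queries. Evaluate the factors of each monomial at distinct times among $\theta-h,\dots,\theta-qh$, and call the result $U(w)$. Define $V(w)$ in the same way for $b$, using the times $\theta+2h,\dots,\theta+(q+1)h$. By Lemma 2(i),
$$U(w)\,f(w_\theta)\,f'(w_{\theta+h})\,V(w)\tag{8}$$
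is visible.

If the two middle factors are nonzero, there is a switch in $[\theta,\theta+L]$. When $\zeta\ge(q+1)h$, this switch is unique. Moreover, all the left query times then lie in the preceding segment, and all the right query times lie in the following one. So (8) equals
$$D_e(\theta)=\sum_{\tau=0}^LI_e(\theta+\tau).$$
Since $q\le\lfloor\log_2(2K-1)\rfloor=\lceil\log_2K\rceil$, part (a) follows.

For part (b), we have $S=A$. Then $q\le\lceil\log_2K\rceil-1$, so $\zeta_G\ge(q+2)h$. Consider successive detectors for $(a_i,b_i)$ and $(a_{i+1},b_{i+1})$, with gap $\theta_{i+1}-\theta_i\ge\zeta_G$.

- If the gap is at least $(2q+2)h$, all their query times are at least $h$ apart.
- Otherwise, the two detected switches are less than $2\zeta$ apart, and hence consecutive. Replacing the factor $U$ of the second detector by the constant $\mathbf 1[b_i=a_{i+1}]$ leaves the product unchanged. The remaining query times are at least $h$ apart.

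The whole product is therefore visible by Lemma 2(i), and Lemma 1(b) applies with $\zeta_0=\zeta_G$. ∎

## D PROOF OF THEOREM 2

Let $o$ be the zero state. A *loop* is a nonempty path that, started at $o$, ends in state $o$. Its weight $a[\gamma]=P_a(\gamma\mid o)$ is multiplicative under concatenation. The one-step path $0$ is a loop.

### D.1 Separating mechanisms

**Lemma 3.** If $a[\gamma]\ge b[\gamma]$ for every loop $\gamma$, then $a=b$.

*Proof.* Under the stationary $b$-chain, $R_n=\prod_{t=1}^na(x_t\mid s_{t-1})/b(x_t\mid s_{t-1})$ is a nonnegative martingale, so it converges. The hypothesis, applied to the loop $s_0x_{1:n}o$, gives
$$R_n\ge\frac{P_b(s_0\mid o)}{P_a(s_0\mid o)}\cdot\frac{P_b(o\mid s_n)}{P_a(o\mid s_n)}.$$
By Poincaré recurrence, the right side has positive limit superior. Hence $R_n/R_{n-1}\to1$. These ratios form a stationary sequence, so they equal one almost surely. Positivity and continuity give $a=b$. ∎

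For states $\alpha,\beta$, write $a\sim_{\alpha\beta}b$ if $P_a(y\beta\mid\alpha)$ and $P_b(y\beta\mid\alpha)$ are proportional as functions of $y\in\mathcal X$.

**Lemma 4.** On any set of at least two mechanisms, there are $\alpha,\beta$ such that $\sim_{\alpha\beta}$ and $\sim_{\beta\alpha}$ coincide and have at least two classes.

*Proof.* We may assume that every $\sim_{\alpha\alpha}$ has one class. Fix $a,b$ in the set and $y\in\mathcal X$, and put $\psi=\log(a/b)$ on $\mathcal X^{L+1}$. For a state $\eta$, define
$$\Sigma_i(\eta)=\sum_{0\le j<i}\big[\psi(\eta_{j+1:L},y,\eta_{1:j})-\psi(\eta_{j+1:L},0,\eta_{1:j})\big].$$
Then $\Sigma_0=0$, and our assumption gives $\Sigma_{L+1}=0$. With $\eta^j=(\beta_{1:j},\alpha_{j+1:L})$,
$$\Delta(\alpha,\beta):=\log\frac{P_a(y\beta\mid\alpha)P_b(0\beta\mid\alpha)}{P_b(y\beta\mid\alpha)P_a(0\beta\mid\alpha)}=\sum_{j=0}^L(\Sigma_{j+1}-\Sigma_j)(\eta^j)=\sum_{i=1}^L\big[\Sigma_i(\eta^{i-1})-\Sigma_i(\eta^i)\big].$$
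If $\alpha,\beta$ differ only in position $i$, this equals $\Sigma_i(\alpha)-\Sigma_i(\beta)=-\Delta(\beta,\alpha)$. So the two relations coincide for such states.

Suppose that all these relations have one class. Since $\Delta(\alpha,\beta)=\sum_i\Delta(\eta^{i-1},\eta^i)$, we get $\Delta\equiv0$. Setting the entries of a loop to zero one at a time then gives $a[\gamma]/b[\gamma]=(a[0]/b[0])^{|\gamma|}$. For $a\ne b$, this contradicts Lemma 3. ∎

**Lemma 5.** Let $r(m)=m(L+1)-1$ and $n\ge r(m)$. For any $m$ distinct mechanisms, any state $s$, and any fixed, possibly empty path $v$, the functions $y\mapsto P_a(yv\mid s)$ on $\mathcal X^n$ are linearly independent.

*Proof.* We use induction on $m$. Suppose there is a relation with $m\ge2$ nonzero coefficients. Lemma 4 gives $\alpha,\beta$ and $k\ge2$ classes. Let $E$ be a smallest class.

Restrict to paths that begin with $\alpha y_1\beta y_2\alpha\cdots$, with $k-1$ free entries, each followed by a full state. This prefix has length $r(k)$, and its density factors over the $y_l$. Assign one entry $y_l$ to each class other than $E$. In that entry, apply a linear combination of two evaluations that kills the assigned class and no member of $E$.

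This leaves a relation with support exactly $E$, on paths of length $n-r(k)$ from a fixed state. If $|E|=1$, it contradicts positivity. Otherwise $k+|E|\le k|E|\le m$, so $n-r(k)\ge r(|E|)$, and it contradicts the induction hypothesis. ∎

### D.2 Exchanging two loops

Given a loop $\gamma$ of length $2L+1$, and $0\le\tau\le2L$, put
$$c_{uv}(\tau)=P_w(\gamma0\mid o)-P_w(0\gamma\mid o),\qquad w=u^{\tau+1}v^{2L+1-\tau}.$$
For a constant word, this difference is zero.

**Lemma 6.** If $a\ne b$, then some such $\gamma$ gives $\sum_\tau c_{ab}(\tau)\ne0$.

*Proof.* Attach to each transition the invertible matrix
$$M(y\mid s)=\begin{pmatrix}a(y\mid s)&a(y\mid s)\\0&b(y\mid s)\end{pmatrix}.$$
The product $M_\gamma$ along a loop has diagonal entries $a[\gamma],b[\gamma]$ and upper right entry $C_\gamma>0$. The only possibly nonzero entry of $M_\gamma M_0-M_0M_\gamma$ is
$$C_0(a[\gamma]-b[\gamma])-C_\gamma(a[0]-b[0]).\tag{9}$$
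For loops of length $2L+1$, this entry equals $\sum_\tau c_{ab}(\tau)$.

Suppose that it always vanishes at this length. Then every $M_{syo}$ commutes with $M_0$, and so does $M_{so}=M_{s0o}M_0^{-1}$. Let $N(s)$ be the product along the path $s$ started at $o$. For a transition from $s$ to $s'$ through $y$,
$$N(s)M(y\mid s)N(s')^{-1}=M_{syo}M_{s'o}^{-1}$$
commutes with $M_0$. Multiply these along any loop, and use $N(o)=M_0^L$. Every $M_\gamma$ then commutes with $M_0$. By (9), $a[\gamma]-b[\gamma]$ has the same sign for all loops, contradicting Lemma 3. ∎

### D.3 Detectors

Fix distinct $a,b\in A$, and take $\gamma$ from Lemma 6. Evaluate a relation as in (7) at the two paths
$$y\,o\,\gamma\,0\,y'\quad\text{and}\quad y\,o\,0\,\gamma\,y',\qquad y\in\mathcal X^\ell,\ y'\in\mathcal X^{\ell'},$$
and subtract. Words that are constant on the $2L+2$ exchanged positions contribute zero. If $\zeta\ge\max(\ell+3L+1,\ell'+2L+1)$, every other word has exactly one switch. Hence
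$$\sum_{u\ne v}\kappa(u,v)P_u(yo\mid s)P_v(y'\mid o)=0,\qquad\kappa(u,v)=\sum_{w,\tau}\nu(w)c_{uv}(\tau)I_{(u,v)}(\theta+\tau),\tag{10}$$
where $\theta$ is the first exchanged position. The detector with coefficients $c_{ab}$ is visible if (10) forces $\kappa(a,b)=0$.

Take $\ell=\ell'=r(2K-1)$, which is allowed when $\zeta\ge\zeta_N$. If $|A\cup A'|\le2K-1$, Lemma 5 gives $\kappa=0$.

Otherwise, $A$ and $A'$ are disjoint. Pick $a'\in A'$. Lemma 5 gives linear functionals in $y$ and $y'$ that isolate $a$ and $b$, respectively, among all mechanisms except $a'$. No word contains $a'$ together with $a$ or $b$, and (10) has no diagonal terms. Applying these functionals gives $\kappa(a,b)=0$. Lemma 1(a) now applies.

When $A=A'$, it suffices to take $\ell'=r(K)$ and $\ell=r(K-1)$: first isolate $b$, and then isolate $a$ within $A\setminus\{b\}$. The window now has length $\ell+\ell'+3L+2=\zeta_N$. Detectors at least $\zeta_N$ apart use disjoint windows, so their products are visible. Lemma 1(b) completes the proof. ∎

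## E PROOF OF THEOREM 3

In both constructions, divide time into blocks of equal length with a uniformly random phase, and label the blocks independently. All variables except $y$ are independent standard normals.

Let $\chi:\mathbb R\to[0,1]$ be smooth and positive exactly on $(0,\infty)$. Put
$$\omega_t=\chi(x_t^0)\prod_{l=1}^L\chi(-x_{t-l}^0).$$
Times with $\omega_t>0$ are at least $L+1$ apart. A block of length $k(L+1)$ therefore contains at most $k$ of them.

(a) Let $k=\lfloor\log_2K\rfloor$, and use blocks of length $k(L+1)$. Choose nonzero smooth functions $\chi_1,\dots,\chi_{k+1}$ with disjoint compact supports in $(0,\infty)$. For $\sigma\in\{0,1\}^{k+1}$, define a regime by
$$y_t=\omega_t\sum_{j=1}^{k+1}\sigma_j\chi_j(x_t^0)\tanh(x_t^j)+\epsilon_t.$$
Its graph contains $x_t^j\to y_t$ exactly when $\sigma_j=1$.

The first model draws uniformly from the $2^k$ strings of even parity, and the second from those of odd parity. Given the phase and the inputs $x^j$, the law of $y$ in a block involves at most $k$ coordinates of $\sigma$. Any $k$ coordinates are uniform under both models, so the observed laws agree.

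(b) Use blocks of length $(2K-2)(L+1)$. For $u\in\{1,\dots,2K\}$, give $y_t$ the conditional density
$$\varphi(y)\Big[1+\frac{\omega_t\tanh y}{4K^2}\sum_{j=1}^{2K}(u-j)\tanh(x_t^j)\Big],$$
where $\varphi$ is the standard normal density. This is positive and integrates to one. In regime $u$, the only isolated variable is $x^u$.

Draw $u$ with probability $2^{2-2K}\binom{2K-1}{u-1}$, over even $u$ in the first model and over odd $u$ in the second. These two laws agree on polynomials of degree at most $2K-2$, since the $(2K-1)$th finite difference annihilates such polynomials. Given the phase and the inputs, the density of $y$ in a block is such a polynomial in $u$. The observed laws again agree. ∎

## F PROOF OF THEOREM 4

Let $z$ be the true sequence. Within each residue class of $t$ modulo $n_j$, the variables $r_{j,t}(z)$ are martingale differences bounded by $2$. By Azuma's inequality, their sum exceeds $T^{3/5}$ in absolute value with probability at most $2\exp(-T^{1/5}/8)$.

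Take a union bound over these classes and over $j\le T$. The terms with $j>T$ contribute at most $2^{1-T}$ to (3). By the Borel–Cantelli lemma, the first term of $\mathcal S_T(z)$ is almost surely $O(T^{-2/5})$. Comparing scores shows that the estimator $\hat z$ eventually uses at most $K$ mechanisms, and that the first term of its score tends to zero.

Fix a trajectory with these properties and with tight empirical distributions. From any subsequence, extract a further one along which:

- the number of fitted mechanisms is constant, and each converges in $\mathcal P$;
- the empirical laws of the time shifts of $(x,z,\text{labels of }\hat z)$ converge weakly.

The limit law is stationary. Replace each label by its limiting mechanism, and call the resulting process $z'$. Both limiting regime processes are $\zeta$-persistent, because merging labels only removes switches.

Each $f_j$ has compact support. The integrals defining $r_{j,t}$ are therefore bounded and continuous in $x$, and converge uniformly when the mechanisms converge. So in the limit, $\mathbb Er_{j,0}(z)=\mathbb Er_{j,0}(z')=0$ for all $j$. Density of the $f_j$ and a monotone class argument give (2) for both processes.

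The limit of $z$ uses all $K$ true mechanisms with positive probability. By Theorem 1(a) or Theorem 2, $z'$ has the same regime set. Thus exactly $K$ mechanisms were fitted along this subsequence, and their limits are the true ones. The original subsequence was arbitrary, which proves convergence. If the graph is locally constant on $\mathcal P$, convergence makes the graphs eventually exact. ∎
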